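# THE SCORE OF THE MINIMUM FISHER INFORMATION SPLINE

Claude

*Autonomous unpublished manuscript*

Huber's spline minimizes the second moment of the score $f'/f$ among distribution functions through $k\ge2$ given points. We show that for $1\le r<3$ it also minimizes the $r$th absolute moment, up to a factor depending only on $r$, and that this fails for $r\ge3$. The reason is a convex ordering involving Student's $t_3$. The minimal information lies between $1$ and $2\pi^2$ times an explicit sum, and both constants are sharp. When the spline is fitted to $k\to\infty$ quantiles, at equally spaced levels, of a sample of size $n$ from any distribution with finite Fisher information, it estimates that information consistently if and only if $k^3/n\to0$.

*AMS subject classifications.* Primary 62G05; Secondary 41A15, 62G30.

*Key words and phrases.* Fisher information, score function, nonlinear splines, convex order, sample quantiles.

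**Problem.** Among the distribution functions through $k\ge2$ given points, let $F_0$ be the one with least Fisher information. How much larger can its score be than the score of another distribution through the same points?

Huber [7] constructed $F_0$ and showed that its information tends to the true one as exact points are added. This controls the score in mean square only. For ordinary splines much more is known. By a theorem of Ciesielski [4], a cubic spline interpolant with prescribed end slopes minimizes every $L_r$ norm of the second derivative, $1\le r\le\infty$, up to a factor 3, whatever the knots. Shadrin [10] obtained bounds independent of the knots in all degrees. We find that the analogue for Huber's nonlinear spline holds exactly for $r<3$, and we use this to decide how many sample quantiles the spline can tolerate.

Higher moments of the score are studied by Bobkov [2]. Bounds for linear minimal interpolation in terms of divided differences are given by de Boor [5]. For other estimates of the score and of the information see Hájek [6] and Cao et al. [3], and for a polynomial relative of $F_0$ see Prossel and Hanebeck [9]. We know of no earlier bound for the higher moments of the score of $F_0$, and of no limit theorem for $F_0$ fitted to a growing number of sample quantiles.

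Call $F$ *regular* if it has an absolutely continuous density $f$ with $\int|f'|<\infty$; finite Fisher information implies this. We use the quantile scale, as in [6] and [8], and put
$$J=(f'/f)\circ F^{-1},\qquad g(t)=\int_0^tJ,\qquad I_r(F)=\int_0^1|J|^r\,dt .$$
Then $f=g\circ F$, $g(0)=g(1)=0$, and $g>0$ a.e. The Fisher information is $I=I_2$.

The data are those of [7]: $F(\xi_i)=t_i$, where $\xi_1<\dots<\xi_k$, $0\le t_1\le\dots\le t_k\le1$, $t_1<t_2$ and $t_{k-1}<t_k$. The knots cut the line into closed *cells* numbered $0,\dots,k$. With $t_0=0$ and $t_{k+1}=1$, cell $i$ has mass $p_i=t_{i+1}-t_i$. Its histogram height is $d_i=p_i/(\xi_{i+1}-\xi_i)$, with $d_0=d_k=0$. Put
$$\delta_j=d_j-d_{j-1},\qquad q_j=p_{j-1}+p_j,\qquad S_r=\sum_{j=1}^k|\delta_j|^r/q_j^{\,r-1}.$$
Terms with $q_j=0$ are always omitted. Objects belonging to $F_0$ carry the subscript 0. The answer is as follows.

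(i) *Let $T$ have Student's distribution with three degrees of freedom. There is an absolute constant $C$ such that, for all data, every regular $F$ through the points, and every convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$,*
$$\int_0^1\Phi(|J_0(t)|)\,dt\le E\int_0^1\Phi(C\,|T\,J(t)|)\,dt .$$
*No variable with a finite third absolute moment can replace $T$.*

(ii) *For $1\le r<3$, with an absolute constant $C$ and the infimum taken over regular $F$ through the points,*
$$S_r\le\inf I_r(F)\le I_r(F_0)\le \frac{C}{3-r}\,S_r .$$
*The order $(3-r)^{-1}$ is exact. On the other hand, there is an $F$ with positive density and all $I_r(F)$ finite for which $I_r(F_0)$ is an unbounded function of the knots for every $r\ge3$.*

(iii) *For all data, $S_2\le I(F_0)\le2\pi^2S_2$. Neither constant can be improved.*

(iv) *Let $F$ be regular, with $I_r(F)<\infty$ for some $1\le r<3$. If $F_0$ interpolates $F$ and $\max p_i\to0$, then $J_0\to J$ in $L_r(0,1)$.*

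(v) *Let $X_{(1)}<\dots<X_{(n)}$ be an ordered sample from an $F$ as in* (iv). *Let $k\le n$, $k\to\infty$, and fit $F_0$ to $t_i=i/(k+1)$, $\xi_i=X_{(\lceil(n+1)t_i\rceil)}$. Then $\|J_0-J\|_r\to0$ in probability if and only if $k^3/n\to0$. If $I(F)<\infty$ and $k^3/n\to c\in[0,\infty]$, then*
$$I(F_0)\to I(F)+6(\sqrt3-1)\,c\int f^3\,dx\qquad\text{in probability.}$$

In (iv) and (v) the density may vanish, and there is no further condition on its tails. For $r<2$ the Fisher information may be infinite.

The proof uses two published results. The first is Huber's description of $F_0$ [7]. The minimizer is unique. Its density $f_0$ is continuously differentiable, vanishes on the cells of mass zero, and is positive elsewhere. On each cell of positive mass, $u=f_0^{1/2}$ satisfies $u''=\lambda u$, with a constant $\lambda$ depending on the cell. In particular, the tails are exponential.

The second is Ciesielski's theorem [4]. The orthogonal projection $P$ of $L_2(0,1)$ onto the continuous broken lines with any given breakpoints has norm at most 3 in $L_\infty$. By duality and interpolation, the same bound holds in every $L_r$.

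**LEMMA 1.** *For $F$ and $\Phi$ as in* (i), $\ \sum_jq_j\Phi(|\delta_j|/q_j)\le\int_0^1\Phi(|J|)\,dt$.

**PROOF.** By the mean value theorem there are $\tau_i\in[t_i,t_{i+1}]$ with $g(\tau_i)=d_i$, where $\tau_0=0$ and $\tau_k=1$. So $\delta_j$ is the integral of $J$ over $(\tau_{j-1},\tau_j)$. These intervals are disjoint and have lengths at most $q_j$. Apply Jensen's inequality, noting that $q\Phi(x/q)$ is nonincreasing in $q$. ∎

Next consider $F_0$ on one cell of mass $p>0$ and height $d$. Write $\psi=f_0'/f_0$, let $m$ and $M$ be the infimum and supremum of $f_0$ on the cell, and put $\omega=M-m$. At a finite end of the cell, call $f_0-d$ the *excess*. The *outward score* is $\psi$ at the right end and $-\psi$ at the left end; it is $-\infty$ if $f_0$ vanishes there. Let $V$ be a random variable with $\Pr(V>y)=y^{-3}$ for $y\ge1$.

**LEMMA 2.** *Assume $\omega>0$.*

(a) *On the cell, $p|\psi|\le4\omega(M/f_0)^{1/2}$.*

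(b) *Under $F_0$ conditioned on the cell, $|\psi|$ is stochastically smaller than $4\omega V/p$.*

(c) *At some finite end, the excess and the outward score have the same sign, and their absolute values are at least $\omega/3$ and $2\omega/(3p)$ respectively.*

**PROOF.** The function $u$ has at most two monotone pieces on the cell, and $u'^2=\lambda f_0+\beta$ for a constant $\beta$. Let $\kappa=\sup|u'|$. Since $u'^2$ is a nonnegative affine function of $f_0\in[m,M]$, we have $u'^2\ge\kappa^2|f_0-e|/\omega$, where $e$ is one of $m,M$. Since $u^2\,dx=u\,|df_0|/(2|u'|)$,
$$p\le \frac{M^{1/2}}{\kappa}\int_m^M\Big(\frac{\omega}{|y-e|}\Big)^{1/2}dy=\frac{2M^{1/2}\omega}{\kappa}.$$
As $|\psi|\le2\kappa/u$, this is (a).

For (b), let $z=4\omega/(py)<1$. By (a), $f_0<z^2M$ wherever $|\psi|>y$. The mass of that part of the cell is therefore at most
$$y^{-1}\int_{f_0<z^2M}|f_0'|\,dx\le2y^{-1}(z^2M-m)_+\le 2z^2\omega/y\le pz^3 .$$

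In an unbounded cell, the excess is $\omega$ and the outward score is $\omega/p$, so (c) holds. In a bounded cell,
$$\kappa p\ge\int u^2|u'|\,dx\ge(M^{3/2}-m^{3/2})/3\ge M^{1/2}\omega/3 ,$$
so $|\psi|\ge2\omega/(3p)$ wherever $|u'|=\kappa$.

If $\lambda\ge0$, take an end where $f_0=M$. The outward derivative of $u$ there is $\kappa$. As $f_0$ is convex, it lies below its chord on each monotone piece, and so $M-d\ge\omega/2$.

If $\lambda<0$, take an end where $f_0=m$. The outward derivative there is $-\kappa$. As $u$ lies above its chord on each monotone piece, $d\ge(M+(Mm)^{1/2}+m)/3\ge m+\omega/3$. ∎

The rest of the work is divided into five auxiliary problems. The first two show that an oscillation of $f_0$ must grow from cell to cell until it meets a large jump of the histogram. The model is the geometric growth of cubic splines that vanish at their knots (Birkhoff and de Boor [1]). Here the excess and the score are shown to grow at alternate steps, and the cell masses enter with the power $2/3$.

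**Problem A. Passage through a cell.** Suppose a cell of mass $p>0$ has a finite left end, at which $f_0=h>0$ and $\psi=s\ne0$. Let $a=h-d$. Call a number $x\ge0$ *large* for this cell if
$$ps\le24x(1+x/h)^{1/2}\quad(\text{when }s>0),\qquad p|s|\le24x\quad(\text{when }s<0).$$
We claim that one of the following alternatives holds.

(α) The signs of $a$ and $s$ are opposite, and $|a|$ is large.

(β) The cell is bounded. At its right end, the excess $b$ and the score $s'$ both have the sign opposite to that of $s$. Moreover $|b|$ is large, and
$$|b|\ge a,\quad |s'|\ge\tfrac32s\quad(\text{when }s>0);\qquad b\ge-2a,\quad s'\ge|s|\quad(\text{when }s<0).\tag{1}$$

**PROOF.** First let $s>0$, so that the cell has a finite length $\Delta$. If $\lambda<0$, then $u$ is proportional to $\cos\theta$, where $\theta$ is an increasing affine function of $x$. It ranges over $[-\theta_0,\theta_1]$, with $0<\theta_0<\pi/2$ and $\theta_1\le\pi/2$.

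Suppose that $\lambda<0$ and $\theta_1\ge\frac32\theta_0$. Then $-s'/s=\tan\theta_1/\tan\theta_0\ge\frac32$. Because $\theta\le\tan\theta$, the mean of $\sin^2$ over $[0,\theta]$ is at most $\frac12\sin^2\theta$. Hence
$$a\le M-d\le\omega/2\le d-m=-b.$$
Lemma 2(a) gives $ps\le4\omega(1+\omega/h)^{1/2}$, so $|b|$ is large and (β) holds.

In the other cases with $s>0$, the mean $\bar u$ of $u$ over the cell satisfies
$$\bar u\ge h^{1/2}(1+s\Delta/24).\tag{2}$$
For $\lambda\ge0$ this follows from convexity. For $\lambda<0$, the monotonicity of $\sin\theta/\theta$ gives
$$\cos\theta\ge\cos\theta_0+\frac{\sin\theta_0}{2\theta_0}(\theta_0^2-\theta^2),\qquad|\theta|\le\pi/2 .$$
With $L=\theta_0+\theta_1<\frac52\theta_0$, the last term has mean $L\sin\theta_0\,(\frac12-\frac{L}{6\theta_0})\ge\frac1{12}L\sin\theta_0$, which yields (2). Since $d^{1/2}\ge\bar u$, we get $a<0$ and
$$ps=d\Delta s\le24d\,(d^{1/2}-h^{1/2})/h^{1/2}\le24|a|(d/h)^{1/2}.$$
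This is (α).

Now let $s<0$. In an unbounded cell $a=h=p|s|$, and (α) holds. So let the cell be bounded.

If $f_0>h$ at the right end, then $u=m^{1/2}\cosh\theta$ on $[-\theta_0,\theta_1]$ with $\theta_1>\theta_0>0$, and $s'\ge|s|$. Since $\sinh\theta/\theta$ increases, $d-m\le\omega/3$. Thus $b\ge2\omega/3\ge-2a$. By Lemma 2(a), $p|s|\le ps'\le4\omega\le6b$, so (β) holds.

Otherwise $h=M$, and $p|s|\le4\omega$ by Lemma 2(a). To obtain (α) it suffices to show $a\ge\omega/3$. For $\lambda\ge0$ we have already seen that $M-d\ge\omega/2$. For $\lambda<0$, the function $M-f_0$ is proportional to $\sin(\theta-\theta_0)\sin(\theta+\theta_0)$ on an interval $[\theta_0,\theta_1]\subset(0,\pi/2]$. Both factors are concave and nonnegative. Hence $M-f_0\ge y^2\omega$ at relative position $y\in[0,1]$ in the cell, and $a\ge\omega/3$. ∎

**Problem B. Bounding the score by the histogram.** We first show that for every cell $i$ with $\omega_i>0$ there is a knot $j$, with $q_j>0$, such that
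$$\omega_i\le3500\,(5/6)^{|i-j|}\,|\delta_j|\,\min(1,p_i/q_j)^{2/3}.\tag{3}$$

**PROOF.** Assume that Lemma 2(c) supplies the right end of cell $i$; otherwise argue in the mirror image. Let $b_l$ and $s_l$ be the excess and the score at the right end of cell $l$. Starting at $l=i$, move from cell $l$ to cell $l+1$ as long as the latter has positive mass, satisfies (β), and has
$$|b_{l+1}|\ge0.9\,|b_l|\quad(\text{when }s_l>0),\qquad|b_{l+1}|\ge1.8\,|b_l|\quad(\text{when }s_l<0).\tag{4}$$
The walk stops before cell $k$, which is unbounded.

In each cell visited, $b_l$ and $s_l$ have the same sign, and this sign alternates. By (1) and (4), two consecutive steps multiply $|b_l|$ by at least $1.62$ and $|s_l|$ by at least $1.5$. Both factors exceed $(6/5)^2$. Thus, in each cell visited,
$$|b_l|\ge B_l,\qquad|s_l|\ge B_l/p_i,\qquad\text{where }B_l=\tfrac14(6/5)^{l-i}\omega_i .\tag{5}$$

Put $w_l=\max(1,p_l/p_i)^{2/3}$. Suppose that cell $l$ is visited, that $p_{l+1}\ge p_i$, and that $x$ is large for cell $l+1$. If $s_l>0$, then $h\ge b_l\ge B_l$. So for either sign of $s_l$, the number $y=x/B_l$ satisfies $w_{l+1}^{3/2}\le24y(1+y)^{1/2}$. As $w_{l+1}\ge1$, this forces
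$$x\ge B_lw_{l+1}/25.\tag{6}$$
By (5), and by (6) with $x=|b_{l+1}|$, every cell visited satisfies
$$|b_l|\ge B_lw_l/30.\tag{7}$$

Now let $l$ be the last cell visited and $j=l+1$. Then $\delta_j=b_l-a$, where $a=f_0(\xi_j)-d_j$. There are three possible reasons for stopping.

- If $p_j=0$, then $a=0$ and $|\delta_j|=|b_l|$.
- If (α) holds in cell $j$, then $|\delta_j|=|b_l|+|a|$, and $|a|$ is large.
- If (β) holds but (4) fails, then (1) gives $|\delta_j|>|b_l|/10>|b_j|/18$, and $|b_j|$ is large.

In each case (6) and (7) give $|\delta_j|\ge B_l\max(w_l,w_j)/450$. Since $q_j\le2\max(p_l,p_j)$, (3) follows. ∎

We deduce that, with $C_0=44\cdot3500$ and $\Phi$ as in (i),
$$\int_0^1\Phi(|J_0|)\,dt\le\sum_jq_j\,E\,\Phi(C_0V|\delta_j|/q_j)\le E\int_0^1\Phi(C_0V|J|)\,dt\tag{8}$$
for every regular $F$ through the points.

The second inequality is Lemma 1. For the first, put $\Psi(y)=E\Phi(yV)=\int_0^1\Phi(yv^{-1/3})\,dv$. A change of variable and convexity give, respectively,
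$$\rho\Psi(y\rho^{-1/3})\le\Psi(y)\quad(0<\rho\le1),\qquad\rho\Psi(y/\rho)\le\Psi(y)\quad(\rho\ge1).$$
By Lemma 2(b), cell $i$ contributes at most $p_i\Psi(4\omega_i/p_i)$ to the left side of (8). Take $j$ from (3) and $\rho=p_i/q_j$. The contribution is then at most
$$(5/6)^{|i-j|}\,q_j\,\Psi(4\cdot3500\,|\delta_j|/q_j).$$
Since $\sum_i(5/6)^{|i-j|}\le11$ and $11\Psi(y)\le\Psi(11y)$, this proves (8).

**Problem C. Filling a cell with prescribed end values.** Given $a,b\ge-1$, we seek an absolutely continuous $g$ on $[0,1]$, positive in the interior, such that
$$g(0)=1+a,\quad g(1)=1+b,\quad\int_0^1\frac{dt}g=1,\quad\int_0^1g'^2\,dt\le2\pi^2(a^2+b^2).\tag{9}$$
Call the last integral the energy of $g$.

First we solve the problem with the weaker requirement $\int dt/g\le1$. This requirement is preserved by convex combinations and by increasing $g$. If $a,b\ge0$, a linear function will do. Otherwise we may assume $a<0$ and $a\le b$. The map $g\mapsto1+|a|(g-1)$ turns a solution for $(-1,b/|a|)$ into one for $(a,b)$. So it suffices to have $g(0)=0$, $g(1)=h\ge0$, and energy at most $2\pi^2(1+(h-1)^2)$.

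The probability density proportional to $\sin^2\theta x$ on $[0,1]$ gives a function $g=f\circ F^{-1}$ with $g(0)=0$, $\int dt/g=1$, and
$$h=\frac{2\sin^2\theta}{1-\sigma},\qquad\int g'^2=4\theta^2\,\frac{1+\sigma}{1-\sigma},\qquad\text{where }\sigma=\frac{\sin2\theta}{2\theta}.$$
For $\theta=\pi,\ 5\pi/6,\ \pi/2$, the pairs ($h$, energy) are
$$(0,\ 4\pi^2),\qquad(0.429\ldots,\ 1.989\ldots\pi^2),\qquad(2,\ \pi^2).$$
Convex combinations of the first two functions have energy at most $4\pi^2(1-h)$. Those of the last two have energy at most $2\pi^2$. For $h>2$, add $(h-2)t$ to the third function, which gives energy $\pi^2+h^2-4$. Each of these bounds is at most $2\pi^2(1+(h-1)^2)$.

Call the resulting function $g^+$. If $a=b=0$, then $g=1$ solves (9). Otherwise let $g^-$ be the positive part of the quadratic with the required end values and mean 1. Its energy is at most $4(a^2+ab+b^2)\le6(a^2+b^2)$. Also $\int dt/g^->1$, by Jensen's inequality if the quadratic is nonnegative, and trivially if it is not.

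For $g=(1-\alpha)g^++\alpha g^-$, the integral $\int dt/g$ is continuous in $\alpha\in[0,1)$. It is at most 1 at $\alpha=0$, and by Fatou's lemma it exceeds 1 near $\alpha=1$. Hence some $\alpha<1$ gives (9).

**Problem D. Fine grids.** Let $F_n$ and $F$ be regular, with $g_n\to g$ uniformly and with $|J_n|^r$ uniformly integrable, where $1\le r<3$. Let $F_{0n}$ be Huber's spline through points of $F_n$, with $\max p_i\to0$. Let $P_n$ be the projection $P$ with breakpoints $t_i$. We claim that
$$\|J_{0n}-P_nJ_n\|_r\to0.\tag{10}$$

**PROOF.** Apply (8) with $\Phi(y)=(y-y_0)_+^r$ and let $y_0\to\infty$. Since $EV^r<\infty$, the functions $|J_{0n}|^r$ are uniformly integrable. So are the $|P_nJ_n|^r$, because the $P_n$ are uniformly bounded in both $L_r$ and $L_\infty$. It therefore suffices to prove convergence in measure. As $g>0$ a.e., it is enough to show that
$$\int\zeta\,|J_{0n}-P_nJ_n|\,dt\to0$$
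for each continuous $\zeta\ge0$ with compact support in $\{g>0\}$.

Fix a compact neighborhood of this support inside $\{g>0\}$, and consider only intervals $[t_i,t_{i+1}]$ contained in it. The functions $g_n$ and $g_{0n}$ are equicontinuous, and both take the value $d_i$ in the $i$th interval. So both equal $d_i(1+o(1))$ there, uniformly in $i$. This has two consequences.

First, $u'^2=\lambda f_0+\beta$ gives $J_{0n}'=-2\beta/g_{0n}^2$. On each interval this derivative is constant up to a factor $1+o(1)$. Let $\ell_n$ be the broken line interpolating $J_{0n}$ at the $t_i$. Then $\int|J_{0n}-\ell_n|\le o(1)\int|\ell_n|$ on each interval. Since $\|J_{0n}\|_1$ is bounded, $J_{0n}-\ell_n\to0$ in $L_1$ on their union.

Second, $\int dt/g_n=\int dt/g_{0n}=\xi_{i+1}-\xi_i$ on the $i$th interval. So $v=g_{0n}-g_n$ satisfies $\int v/(g_ng_{0n})\,dt=0$ there. Thus $v$ vanishes somewhere in the interval, and its mean $\bar v_i$ satisfies
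$$|\bar v_i|\le o(1)\sup_{[t_i,t_{i+1}]}|v|\le o(1)\int_{t_i}^{t_{i+1}}|J_{0n}-J_n|\,dt .$$
Let $N_j$ be the broken line equal to 1 at $t_j$ and to 0 at the other breakpoints. Integration by parts gives $\int(J_{0n}-J_n)N_j=\bar v_j-\bar v_{j-1}$.

Together, these facts show that the broken line $e=\ell_n-P_nJ_n$ satisfies $\sum_j|\int eN_j|\to0$, the sum being over breakpoints between two of our intervals. With $e_j=e(t_j)$,
$$6\int eN_j=p_{j-1}e_{j-1}+2q_je_j+p_je_{j+1}.$$
Solve for $2q_je_j$, take absolute values, multiply by $\zeta(t_j)$, and sum. Over our intervals $\sum q_j|e_j|\le4\int|e|=O(1)$, and $\zeta$ is uniformly continuous. Hence
$$2\sum\zeta(t_j)q_j|e_j|\le\sum\zeta(t_j)q_j|e_j|+o(1).$$
So $\int\zeta|e|\to0$, and (10) follows. ∎

**Problem E. Sample quantiles.** Consider the setting of (v), with $k^3/n\to c$. Put $K=k+1$, $\mu=(n+1)/K$ and $U_i=F(\xi_i)$, with $U_0=0$ and $U_K=1$. We may write $U_{i+1}-U_i=\Gamma_i/\Gamma$, where $\Gamma=\sum\Gamma_i$ and the $\Gamma_i$ are independent gamma variables whose shapes are positive integers within 1 of $\mu$. Then $\Gamma/(K\mu)\to1$ in probability. Let $Z_i=(\Gamma_i-\mu)/\mu^{1/2}$.

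*The case $c<\infty$.* Uniformly in $i$, the $Z_i$ have means tending to 0, variances tending to 1, and bounded fourth moments. Define $R$ by requiring that $R(t_i)=U_i$ and that $R(t)-t$ be a cubic spline of period 1 with knots $t_i$. With indices taken modulo $K$, the broken line $R''$ satisfies
$$R''(t_{i-1})+4R''(t_i)+R''(t_{i+1})=6\eta\,(Z_i-Z_{i-1}),$$
where $\eta=K^2\mu^{1/2}/\Gamma\to c^{1/2}$ in probability. Hence $R''(t_i)=\eta Y_i$ with $Y_i=\sum_{l\in\mathbb Z}\gamma_lZ_{i-l}$. The coefficients $\gamma_l$ decay geometrically, and their Fourier series has squared modulus $18(1-\cos\theta)/(2+\cos\theta)^2$. In particular $\|R''\|_4=\eta\,O_P(1)$.

On the $i$th interval, $R'$ takes the value $K\Gamma_i/\Gamma$ and varies by at most $K^{-3/4}\|R''\|_4$. Since $\max|Z_i|=O_P(K^{1/4})$ and $\mu^{-1/2}=O(K^{-1})$, we have $\|R'-1\|_\infty\to0$ in probability.

When $R'>0$, the distribution function $F_n=R^{-1}\circ F$ is regular and passes through the points $(\xi_i,t_i)$. It has
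$$g_n=\frac{g\circ R}{R'},\qquad J_n=J\circ R-\frac{(g\circ R)\,R''}{R'^2}.$$
Take any sequence of outcomes along which $\|R''\|_4$ is bounded and $\|R'-1\|_\infty\to0$. Along it, $J_n-(J-gR'')\to0$ in $L_r$, and the hypotheses of Problem D hold. The $L_r$ distance from $J-gR''$ to the broken lines tends to zero, because $g$ is continuous and $R''$ is itself a broken line. So (10) and Ciesielski's bound give $\|J_0-(J-gR'')\|_r\to0$ along the sequence. As the sequence was arbitrary,
$$\|J_0-(J-gR'')\|_r\to0\qquad\text{in probability.}\tag{11}$$

The mean of $R''^2$ over the $i$th interval is $\eta^2W_i$, where $W_i=(Y_i^2+Y_iY_{i+1}+Y_{i+1}^2)/3$. Uniformly in $i$,
$$EW_i\to\frac1{2\pi}\int_{-\pi}^{\pi}\frac{18(1-\cos\theta)}{(2+\cos\theta)^2}\cdot\frac{2+\cos\theta}3\,d\theta=6(\sqrt3-1).$$
Truncating the series for $Y_i$ shows that $\operatorname{Cov}(W_i,W_j)$ decays geometrically in the cyclic distance between $i$ and $j$, uniformly in $n$. Since $\int g^2dt=\int f^3dx$, Chebyshev's inequality gives
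$$\int_0^1(gR'')^2\,dt\to6(\sqrt3-1)\,c\int f^3\,dx\qquad\text{in probability.}\tag{12}$$

*The case $c=\infty$.* Let $\bar f_i$ be the mean of $f$ over the bounded cell $i$, so that $d_i=\bar f_i\,\Gamma/(K\Gamma_i)$. As in Lemma 1, $\sum|\bar f_i-\bar f_{i-1}|\le I_1(F)$.

Fix a closed interval of positive length on which $g>0$, and consider the even $i$ with $t_i$ in it. Since $\max|U_i-t_i|\to0$ in probability, these $\bar f_i$ all exceed a positive constant with probability tending to one. The events $\{0\le Z_{i-1}\le1,\ 2\le Z_i\le3\}$ are independent, and their probabilities are bounded away from zero. On such an event $\mu/\Gamma_{i-1}\le1$ and $\mu/\Gamma_{i-1}-\mu/\Gamma_i\ge1/(8\mu^{1/2})$, so that
$$\frac{K\mu}\Gamma\,|\delta_i|\ge\frac{\bar f_i}{8\mu^{1/2}}-|\bar f_i-\bar f_{i-1}| .$$
With probability tending to one, at least a constant times $K$ of the events occur. Since $K/\mu^{1/2}\to\infty$, Lemma 1 gives
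$$\|J_0\|_1\ge S_1\to\infty\qquad\text{in probability.}\tag{13}$$

It remains to derive the five assertions and to give the extremal examples.

For (i), note that the ratio $E(V-y)_+/E(|T|-y)_+$ is bounded on $y\ge0$, say by $C_1\ge1$. Hence $E(V-y)_+\le E(C_1|T|-y)_+$. Every admissible $\Phi$ is a positive mixture of the functions $(\,\cdot-y)_+$, so $V$ may be replaced by $C_1|T|$ in (8). This is the inequality in (i). The inequalities in (ii) follow from Lemma 1 and (8), since $EV^r=3/(3-r)$.

Now take the two points $(-\pi/2,0)$ and $(\pi/2,1)$. Between them $f_0=(2/\pi)\cos^2x$, and the score $-2\tan x$ is distributed exactly as $2T/\sqrt3$. The density proportional to $\exp(-1/\cos x)$ on the same interval fits the same data and has all $I_r$ finite. This proves the last sentence of (i), and shows that the order $(3-r)^{-1}$ is exact.

The failure for $r\ge3$ also occurs with positive densities. Take the points $(-L,\varepsilon)$ and $(L,1-\varepsilon)$. The density $f_0$ is even and decreasing at $L$, so $f_0=A\cos^2(\theta x/L)$ on $[-L,L]$, with $0<\theta<\pi/2$. The masses of the middle cell and of the tails give
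$$AL\Big(1+\frac{\sin2\theta}{2\theta}\Big)=1-2\varepsilon,\qquad AL\cos^3\theta=2\varepsilon\theta\sin\theta .$$
Thus $\cos\theta$ is of exact order $\varepsilon^{1/3}$ as $\varepsilon\to0$. The contribution of the middle cell to $I_r(F_0)$ is then of order $L^{-r}\varepsilon^{1-r/3}$ for $r>3$, and of order $L^{-3}\log(1/\varepsilon)$ for $r=3$. If $f$ is proportional to $e^{-x^4}$, $\varepsilon=F(-L)$ and $L\to\infty$, both expressions tend to infinity. This completes (ii). For $r>3$ the normal law serves as well, and so does the logistic, whose score is bounded.

The lower bound in (iii) is Lemma 1. For the upper bound, prescribe
$$g(0)=g(1)=0,\qquad g(t_j)=(p_jd_{j-1}+p_{j-1}d_j)/q_j .$$
These values are zero next to a cell of mass zero. Take $g$ linear on $[0,t_1]$ and on $[t_k,1]$. On every other interval of positive length use the solution of Problem C, scaled by $p_i$ horizontally and by $d_i$ vertically. There $\int dt/g=\xi_{i+1}-\xi_i$, so $dx=dt/g$ defines a regular $F$ through the data. By (9),
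$$I(F_0)\le\int_0^1g'^2\,dt\le2\pi^2\sum_j\frac{(p_{j-1}+p_j)\,\delta_j^2}{q_j^2}=2\pi^2S_2 .$$

Equality holds in the example $f_0=(2/\pi)\cos^2x$, where $I(F_0)=4$ and $S_2=2/\pi^2$. For the other constant, take $k=2$, $p_1=\xi_2-\xi_1=\varepsilon$ and $p_0=p_2$. Then $S_2=4/(1+\varepsilon)$, while a trapezoidal $g$ of height 1 gives $I(F_0)\le4/(1-\varepsilon)$. Letting $\varepsilon\to0$ completes (iii).

Assertion (iv) is (10) with $F_n=F$, because $P_nJ\to J$ in $L_r$.

In (v) we may pass to subsequences and assume $k^3/n\to c$. The case $c=\infty$ is settled by (13). If $c=0$, then $\|R''\|_4\to0$ in probability, and (11) gives consistency. If $0<c<\infty$, then $gR''$ is bounded in $L_4$ in probability, and by (12) its $L_2$ norm has a positive limit. By Hölder's inequality it cannot tend to zero in $L_1$, so (11) excludes consistency.

Finally, let $I(F)<\infty$ and $c<\infty$. Since $\|R''\|_2=O_P(1)$ and $\|R'-1\|_\infty\to0$ in probability, approximation of $Jg$ by step functions shows that $\int JgR''\to0$ in probability. The limit of $I(F_0)$ now follows from (12) and from (11) with $r=2$. All five assertions are proved.

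For a normal sample, the relative excess of information in (v) is about $0.40\,c$. The constant obtained in (i) is very large, and we have not determined its best value.
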